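# A Determinant Proof Of The Local Convergence Of Two QR-Based Algorithms For Inverse Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

R.-C. Li gave two algorithms based on QR decompositions (QRDs) for inverse eigenvalue problems with distinct prescribed eigenvalues. He proved them locally quadratically convergent for a twice differentiable matrix family with a nonsingular Jacobian at the solution, under further assumptions on the factorizations. We give a short, self-contained proof of both theorems from one determinant identity.

For the algorithm with column pivoting, the proof also removes the assumption that the pivot order is locally constant. For the Hessenberg algorithm, Li's assumptions on the factorizations are retained.

## §1. INTRODUCTION

The additive and multiplicative inverse eigenvalue problems ask for a diagonal matrix whose sum or product with a given matrix has a prescribed spectrum (see Friedland, Nocedal and Overton [3]). Li [1] treats both as instances of Problem G below.

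NOTATION: $\mathcal U_n$ is the set of $n\times n$ unitary matrices, $X^H$ the conjugate transpose of $X$, and $\sigma_j(X)$ its $j$th largest singular value. $\|\cdot\|_2$ is the Euclidean or spectral norm. $I_{n-1}$ consists of the first $n-1$ columns of the identity matrix $I$. We take $n\ge2$, since for $n=1$ both algorithms are the scalar Newton method.

PROBLEM G. *Given a differentiable map $c\mapsto A(c)$ from $\mathbb C^n$ to $\mathbb C^{n\times n}$ and numbers $\lambda_1^*,\dots,\lambda_n^*$, determine $c^*$ so that these numbers are the eigenvalues of $A(c^*)$.*

We fix a solution $c^*$ and write
$$B_i(c)=A(c)-\lambda_i^*I,\qquad A_k(c)=\frac{\partial A}{\partial c_k}(c),\qquad \delta=\|c-c^*\|_2 .$$
Our standing assumptions are
$$\lambda_i^*\ne\lambda_j^*\quad(i\ne j), \tag{1.1}$$
$$A_k(c)=A_k(c^*)+O(\delta)\quad\text{as } c\to c^*\quad(1\le k\le n). \tag{1.2}$$
Condition (1.2) follows from the second order differentiability assumed in [1].

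Following an idea of Kublanovskaya [4], Li applies Newton's method to the last diagonal entries of the triangular factors of the $B_i(c)$. These entries are not uniquely determined by $c$. His convergence proofs [1, Theorems 3.1 and 3.2] therefore draw on three results from [2]: a differentiability theorem, a uniqueness lemma and a perturbation lemma for QRDs. Locally smooth decompositions also underlie the later methods of Dai, Bai and Wei [5] and of Xiang and Dai [6]. For the related QR method for nonlinear eigenvalue problems, see Garrett, Bai and Li [7].

Our proof uses no theory of how a QRD varies with its matrix, and no eigenvector perturbation theory. We show that, after its rows are scaled, Li's linear system is the Newton system for Biegler-König's equations $\det B_i(c)=0$ [8], with an $O(\delta)$ change in the coefficient matrix. Such a change preserves quadratic convergence.

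The ingredients are classical: Schur's determinant formula, an elementary property of column pivoting [9], and the usual estimate for Newton's method with an approximate Jacobian [10]. Replacing a determinant by its quotient with a nonvanishing factor is also a familiar device for nonlinear eigenvalue problems; see Andrew, Chu and Lancaster [11] and the survey of Güttel and Tisseur [12]. What we add is the comparison (3.5) below and the proof of Li's theorems from it, which we have not seen elsewhere.

In §2 we prove two facts about a single QRD. In §3 we recall the algorithms and prove the convergence theorems. In §4 we give an example in which the pivot order changes at every step, and §5 collects some remarks.

## §2. QR DECOMPOSITION (QRD) AND DETERMINANTS

Let $B\in\mathbb C^{n\times n}$ and $W\in\mathcal U_n$, and take any QRD
$$BW=QR,\qquad Q\in\mathcal U_n,\qquad R=(r_{jl})=\begin{pmatrix}R_{11}&R_{12}\\0&r_{nn}\end{pmatrix}, \tag{2.1}$$
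with $R$ upper triangular. Other $n\times n$ matrices are partitioned in the same way.

LEMMA 2.1. *Suppose $R_{11}$ is invertible. Let $F\in\mathbb C^{n\times n}$, $E=Q^HFW$, and $d=\det(QW^H)\det R_{11}$. Then $\det B=d\,r_{nn}$ and*
$$\frac{\mathrm d}{\mathrm dt}\det(B+tF)\Big|_{t=0}=d\,\bigl(E_{22}-E_{21}R_{11}^{-1}R_{12}\bigr)+\det B\cdot\operatorname{tr}\bigl(R_{11}^{-1}E_{11}\bigr). \tag{2.2}$$

PROOF: We have $B+tF=Q(R+tE)W^H$. For small $t$, block elimination gives
$$\begin{aligned}
\det(B+tF)&=\det(QW^H)\det(R_{11}+tE_{11})\,\bigl[r_{nn}+tE_{22}-tE_{21}(R_{11}+tE_{11})^{-1}(R_{12}+tE_{12})\bigr]\\
&=d\,\bigl[1+t\operatorname{tr}(R_{11}^{-1}E_{11})\bigr]\bigl[r_{nn}+t(E_{22}-E_{21}R_{11}^{-1}R_{12})\bigr]+O(t^2).
\end{aligned}$$
Compare the coefficients of $1$ and $t$. ■

The decomposition (2.1) is a QRD *with column pivoting* if $W$ is a permutation matrix that selects, at each stage, a remaining column of largest residual norm. That is,
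$$|r_{jj}|^2\ge|r_{jl}|^2+\dots+|r_{ll}|^2\qquad(1\le j\le l\le n). \tag{2.3}$$

LEMMA 2.2. *With column pivoting, $|\det R_{11}|\ge\bigl(\sigma_{n-1}(B)/\sqrt2\bigr)^{n-1}$.*

PROOF: Replacing the last two rows of $R$ by zeros leaves a matrix of rank at most $n-2$. So $\sigma_{n-1}(B)=\sigma_{n-1}(R)$ is at most the Frobenius norm of those rows. By (2.3), for each $j\le n-1$,
$$\sigma_{n-1}(B)^2\le|r_{n-1,n-1}|^2+|r_{n-1,n}|^2+|r_{nn}|^2\le2|r_{n-1,n-1}|^2\le2|r_{jj}|^2 .$$
Take the product over $j$. ■

## §3. FORMULATION, ALGORITHMS AND CONVERGENCE

**3.1. The Determinant Formulation.** As in [8], put
$$g(c)=\bigl(g_1(c),\dots,g_n(c)\bigr)^T,\qquad g_i(c)=\det B_i(c).$$
Let $g'(c)$ be the Jacobian matrix of $g$, and let $G=g'(c^*)$. Note that $g(c^*)=0$. By the chain rule,
$$\frac{\partial g_i}{\partial c_k}(c)=\frac{\mathrm d}{\mathrm dt}\det\bigl(B_i(c)+tA_k(c)\bigr)\Big|_{t=0}. \tag{3.1}$$
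This is a polynomial in the entries of $A(c)$ and $A_k(c)$. By (1.2), these entries differ by $O(\delta)$ from their values at $c^*$. Hence
$$g'(c)=G+O(\delta),\qquad g(c)=G(c-c^*)+O(\delta^2), \tag{3.2}$$
where the second estimate follows from the first by the mean value inequality.

**3.2. Algorithms.** Both algorithms of [1] pass from $c=c^{(\nu)}$ to $c^+=c^{(\nu+1)}$ by a *step* of the following form.

- a) For $i=1,\dots,n$, choose $W_i\in\mathcal U_n$ and a QRD $B_i(c)W_i=Q_iR^{(i)}$.
- b) With $E^{(i,k)}=Q_i^HA_k(c)W_i$, form $J=(j_{ik})$ and $b=(b_i)$, where
$$j_{ik}=E^{(i,k)}_{22}-E^{(i,k)}_{21}\bigl(R^{(i)}_{11}\bigr)^{-1}R^{(i)}_{12},\qquad b_i=r^{(i)}_{nn}. \tag{3.3}$$
- c) Solve
$$J(c^+-c)=-b. \tag{3.4}$$

The algorithms differ only in a). We keep Li's numbering.

ALGORITHM 3.1: Use QRDs with column pivoting, so that $W_i$ is a permutation matrix $\pi_i$.

ALGORITHM 3.2: Find $U\in\mathcal U_n$ such that $H=U^HA(c)U$ is upper Hessenberg, and compute QRDs $(H-\lambda_i^*I)\pi_i=\widetilde Q_iR^{(i)}$ with permutation matrices $\pi_i$. This is a) with $W_i=U\pi_i$ and $Q_i=U\widetilde Q_i$. Li's rule for selecting $\pi_i$ will play no role.

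For either algorithm, $J^*$ denotes the matrix $J$ formed at $c=c^*$. The hypothesis that $J^*$ is invertible includes that it is defined, that is, that the blocks $R_{11}^{(i)}$ at $c^*$ are invertible.

**3.3. Convergence Analysis.** Consider any step in which all the $R_{11}^{(i)}$ are invertible. Define
$$D=\operatorname{diag}\bigl(\det(Q_iW_i^H)\det R_{11}^{(i)}\bigr),\qquad T=(t_{ik}),\qquad t_{ik}=\operatorname{tr}\bigl((R_{11}^{(i)})^{-1}E_{11}^{(i,k)}\bigr).$$
Then $D$ is invertible. Lemma 2.1, applied with $B=B_i(c)$ and $F=A_k(c)$, together with (3.1) and (3.3), gives
$$Db=g(c),\qquad DJ=g'(c)-\operatorname{diag}\bigl(g_i(c)\bigr)\,T. \tag{3.5}$$
At $c=c^*$ this reads $DJ^*=G$. Thus *whenever $J^*$ is defined, it is invertible if and only if $G$ is.*

LEMMA 3.1. *Assume (1.2), suppose $G$ is invertible, and let $\gamma>0$. There exist $\epsilon,K>0$ such that every step with $\delta<\epsilon$ and*
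$$|\det R_{11}^{(i)}|\ge\gamma\qquad(1\le i\le n) \tag{3.6}$$
*has an invertible $J$ and satisfies $\|c^+-c^*\|_2\le K\delta^2$.*

PROOF: All constants below depend only on $A$, $c^*$, the $\lambda_i^*$ and $\gamma$. Since $Q_i$ and $W_i$ are unitary,
$$\|R_{11}^{(i)}\|_2\le\|B_i(c)\|_2=O(1),\qquad\|E_{11}^{(i,k)}\|_2\le\|A_k(c)\|_2=O(1).$$
By (3.6) and Cramer's rule, $(R_{11}^{(i)})^{-1}=O(1)$, and so $T=O(1)$. Now (3.5) and (3.2) give
$$DJ=G+O(\delta),\qquad Db=G(c-c^*)+O(\delta^2).$$
For small $\delta$, therefore, $DJ$ is invertible and $(DJ)^{-1}=O(1)$. By (3.4),
$$c^+-c^*=(DJ)^{-1}\bigl[DJ(c-c^*)-Db\bigr]=O(\delta^2).\qquad\blacksquare$$

We may decrease $\epsilon$ so that $K\epsilon\le\frac12$. Then, if (3.6) holds for every step taken from the ball $\delta<\epsilon$, iterates starting in that ball remain in it and converge quadratically to $c^*$. It remains to check (3.6) for the two algorithms.

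THEOREM 3.1. *Assume (1.1) and (1.2), and suppose the matrix $J^*$ of Algorithm 3.1 is invertible. Then there exist $\epsilon,K>0$ such that, whenever $\|c^{(0)}-c^*\|_2<\epsilon$, all the iterates are defined, converge to $c^*$, and satisfy*
$$\|c^{(\nu+1)}-c^*\|_2\le K\|c^{(\nu)}-c^*\|_2^2 .$$
*The permutations may vary with $\nu$, and ties in the pivoting may be broken arbitrarily.*

PROOF: By (3.5), $G$ is invertible. By (1.1), each $B_i(c^*)$ has rank $n-1$. Since singular values are continuous, there is $\sigma>0$ with $\sigma_{n-1}(B_i(c))\ge\sigma$ for all $i$ and all $c$ near $c^*$. Lemma 2.2 gives (3.6) there with $\gamma=(\sigma/\sqrt2)^{n-1}$, and Lemma 3.1 applies. ■

For the second algorithm we use the additional hypothesis of [1].

HYPOTHESIS S. *Near $c^*$, the matrix $U$ chosen in Algorithm 3.2 is a continuous function $U(c)$ of $c$.*

THEOREM 3.2. *Assume (1.1), (1.2) and Hypothesis S, and suppose the matrix $J^*$ of Algorithm 3.2 is invertible. Suppose also that each step taken sufficiently near $c^*$ uses the same permutations $\pi_i^*$ as $J^*$. Then the conclusion of Theorem 3.1 on the iterates holds for Algorithm 3.2.*

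PROOF: Again $G$ is invertible by (3.5). For a step near $c^*$, the first $n-1$ columns of $B_i(c)W_i$ form the matrix
$$C_i(c)=B_i(c)U(c)\pi_i^*I_{n-1}=Q_iI_{n-1}R_{11}^{(i)} .$$
Hence $|\det R_{11}^{(i)}|^2=\det\bigl(C_i(c)^HC_i(c)\bigr)$. The right side is continuous in $c$, and it is positive at $c^*$ because $J^*$ is defined. So (3.6) holds near $c^*$ for some $\gamma>0$, and Lemma 3.1 applies. ■

## §4. AN EXAMPLE

Theorem 3.1 of [1] assumes that the permutations are constant near $c^*$. The following exact computation shows that this can fail even along a convergent sequence of iterates.

**Example 1.** Let $n=2$, $\phi(s)=s-s^3$, and
$$A(c)=\begin{pmatrix}\phi(c_1)&1\\0&c_2\end{pmatrix},\qquad(\lambda_1^*,\lambda_2^*)=(0,1),\qquad c^*=(0,1)^T.$$
Here $g_1=\phi(c_1)c_2$, $g_2=(\phi(c_1)-1)(c_2-1)$ and $G=\operatorname{diag}(1,-1)$, so our Theorem 3.1 applies. At $c=(s,1)^T$, with $s$ real and $0<|s|<\frac13$,
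$$B_1(c)=\begin{pmatrix}\phi(s)&1\\0&1\end{pmatrix},\qquad B_2(c)=\begin{pmatrix}\phi(s)-1&1\\0&0\end{pmatrix}.$$
The pivot column of $B_1(c)$ is the second. The second column of $A_1(c)$ is zero, so $t_{11}=0$. Also $g_2(c)=0$. Thus (3.5) gives
$$DJ=\begin{pmatrix}\phi'(s)&*\\0&\phi(s)-1\end{pmatrix},\qquad Db=\begin{pmatrix}\phi(s)\\0\end{pmatrix},\qquad c^+=\Bigl(\frac{-2s^3}{1-3s^2},\,1\Bigr)^T .$$
The first coordinate therefore tends to $0$ with alternating signs. The pivot column of $B_2(c)$ is the first when $s<0$ and the second when $s>0$. So the pivot order changes at every step.

## §5. CONCLUDING REMARKS

(i) If $A(c)$, $c$ and the $\lambda_i^*$ are real, the proofs hold unchanged with orthogonal matrices in place of unitary ones.

(ii) The proof of Theorem 3.2 does not use the Hessenberg form. With $U(c)\equiv I$, it covers Algorithm 3.1 under any other pivoting rule, including those mentioned in [1, §3.1], provided that $J^*$ is invertible and the permutations are constant near $c^*$.

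(iii) The determinants serve only in the analysis, and the algorithms never compute them. Repeated prescribed eigenvalues would make two rows of $G$ equal; that case lies outside both [1] and this paper.
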